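# The Generalized Krylov Subspace Method for Compressed Sensing MRI Can Converge Robustly to Saddle Points at Small Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing (CS) MRI with learned regularizers leads to nonconvex problems in complex variables. The generalized Krylov subspace method (GKSM) of Hong, Villa, and Fessler solves them with a Hermitian positive definite quasi-Newton metric, and its theory gives convergence to critical points. We show that "critical point" cannot be improved to "local minimizer," even generically. Take any forward operator of rank at least two and nullity $D\ge2$, any even $n$ with $2\le n\le 2D-2$, and any constant stepsize below $3-2\sqrt2$. Start in the interior of the constraint set, at a multiple of the nonzero back-projected data. We construct a smooth bounded regularizer for which GKSM, run with the identity as first metric and at least two subspace expansions, converges linearly to a nondegenerate saddle point of index $n$. This persists under small perturbations of the data, the initial point, and the regularizer (in $C^3$), and every metric can be kept arbitrarily close to the identity. The cause is a gyroscopic term that the Hermitian update creates along rays in the null space. Such rays are unstable if the index is odd or if the update is made real-linear. When the Hessian preserves the null space and has negative curvature there, they are also unstable for all stepsizes in $[3-2\sqrt2,1)$.

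## I. Introduction

Magnetic resonance imaging (MRI) measures Fourier samples of a complex-valued image, and compressed sensing (CS) shortens the scan by collecting few of them [1]. The image is then estimated from

$$
\min_{x\in\mathcal C}\;F(x)=h(x)+f(x),\qquad h(x)=\tfrac12\|Ax-y\|^2. \tag{1}
$$

Here $A$ is the forward operator, $y$ is the k-space data, $f$ is a regularizer, and $\mathcal C\subseteq\mathbb C^N$ is closed and convex. With gradient-driven denoisers [2], [3], $f$ is a smooth nonconvex neural network.

Hong et al. [4] introduced a complex quasi-Newton proximal method (CQNPM) for (1). Its metric is a rank-one update that stays Hermitian positive definite for nonconvex $f$. Hong, Villa, and Fessler [5] restricted each step to a growing subspace. The resulting method, GKSM, applies $A$, $A^{\mathrm H}$, and $\nabla f$ once per subspace iteration, and it switches to CQNPM after $K$ such iterations.

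Suppose that $f$ is $L$-smooth and bounded below, that $K$ is finite, and that the stepsize satisfies

$$
\alpha<2\underline\eta/(\underline\eta+L), \tag{2}
$$

where $\underline\eta$ bounds the eigenvalues of the metrics from below. Then every cluster point is critical [5, Thm. 2]. The rates in that theorem assume in addition that the iterates tend to a minimizer.

A saddle point is a poor reconstruction, since arbitrarily small changes of the image lower the cost. For many first-order methods, the initial points that lead to strict saddles form a null set [6]. GKSM uses small steps and uniformly positive definite metrics, so one may expect the same of it. We show that this expectation is false. Our contributions are the following.

- For every $A$ of rank at least two and nullity $D\ge2$, every even index from $2$ to $2D-2$, and every $\alpha<3-2\sqrt2$, we construct an open set of data, initial points, and regularizers on which GKSM converges to a nondegenerate saddle of that index (Theorem 1, for $K\ge2$ and an interior start on the line through $A^{\mathrm H}y\ne0$). The smoothness constant stays bounded as $\alpha\to0$, so (2) can be met.
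- We identify the mechanism and its limits (Theorem 2). It needs an even index and the Hermitian form of the update. Its stepsize threshold is exactly $3-2\sqrt2$ when the Hessian preserves $\ker A$ and has negative curvature there.
- We give one explicit, locally quadratic regularizer whose saddle attracts an open set of initial points for every $\alpha\le1/12$, in the unconstrained case with the parameters of [5] (Proposition 1).

Section II reviews GKSM and earlier work on saddle points. Section III describes the mechanism. Section IV states the main results, and Section V works through the explicit example. The remaining proofs are in the appendices.

## II. Preliminaries on GKSM and Saddle Avoidance

This section fixes notation, recalls the method, and reviews related results.

We regard $\mathbb C^N$ as a real space with inner product $\langle v,w\rangle=\Re(v^{\mathrm H}w)$. Gradients, Hessians, and determinants refer to this real structure. The *index* of a critical point is the number of negative eigenvalues of its Hessian. We write $v\otimes w$ for the real-linear map $x\mapsto v\langle w,x\rangle$, and we set

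$$
H=A^{\mathrm H}A,\quad \mathcal N=\ker A,\quad \mathcal R=\operatorname{range}A^{\mathrm H},\quad D=\dim_{\mathbb C}\mathcal N,\quad \rho=1-\alpha .
$$

GKSM starts from $x_1$ and $\mathcal V_1=\mathbb C\,A^{\mathrm H}y$. With a constant stepsize, it computes

$$
x_{k+1}=\arg\min_{x\in\mathcal V_k\cap\mathcal C}\;h(x)+\langle\nabla f(x_k),x\rangle+\tfrac1{2\alpha}\langle x-x_k,B_k(x-x_k)\rangle .
$$

Let $d_k=x_{k+1}-x_k$, $S_k=H+B_k/\alpha$, and $r_k=\nabla F(x_k)+S_kd_k$. The next subspace is $\mathcal V_{k+1}=\mathcal V_k+\mathbb Cr_k$ if $k\le K$, and $\mathcal V_{k+1}=\mathbb C^N$ otherwise.

Without a constraint, $r_k\perp\mathcal V_k$. If also $x_k\in\mathcal V_k$, which holds for $k\ge2$, then $d_k$ is the $S_k$-orthogonal projection onto $\mathcal V_k$ of the *full step* $\hat d_k=-S_k^{-1}\nabla F(x_k)$. Hence

$$
\|d_k-\hat d_k\|\le\operatorname{cond}(S_k)^{1/2}\operatorname{dist}(\hat d_k,\mathcal V_k). \tag{3}
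$$

For $k\ge2$ the metric is built from $s=x_k-x_{k-1}$ and $m=\nabla f(x_k)-\nabla f(x_{k-1})$. Put $c_0=\|s\|^2$, $c_1=\langle s,m\rangle$, and $c_2=\|m\|^2$. Algorithm 2 of [5], a complex version of the self-scaling update of Osborne and Sun [7], returns

$$
B(s,m)=\frac1\tau\Big(I-\frac{uu^{\mathrm H}}{\langle u,s\rangle}\Big),\qquad
\tau=\frac{c_0}{c_1}-\sqrt{\frac{c_0^2}{c_1^2}-\frac{c_0}{c_2}},\qquad u=s-\tau m, \tag{4}
$$

unless a safeguard intervenes. If $u=0$, the rank-one term is omitted. No safeguard intervenes when

$$
c_1/c_0>\nu_1,\qquad c_2/c_1<\nu_2,\qquad \langle u,m\rangle>\delta\|u\|\|m\|,
$$

and we call such a pair $(s,m)$ *regular*. The experiments of [5] use $\nu_1=2\cdot10^{-6}$, $\nu_2=200$, and $\delta=10^{-8}$.

Lee et al. [6, Thm. 2] proved the following. If a $C^1$ map has an invertible Jacobian everywhere, then only a null set of orbits converges to fixed points whose Jacobian has an eigenvalue of modulus greater than one. This covers the unconstrained full-space iteration with $B_k=I$, $f\in C^2$, and $\alpha<1/L$, whose Jacobian is $(I+\alpha H)^{-1}(I-\alpha\nabla^2f)$.

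Avoidance results also exist for nonsmooth proximal methods [8], momentum [9], and certain varying stepsizes [10], [11]. In complex variables, saddles have repelling directions for the mixed Newton method, whose Hermitian metric depends only on the current point [12].

On the negative side, Newton's method is attracted to saddles because its metric is indefinite [13]. Gradient descent can map an open set onto a saddle at exceptional stepsizes [10]. Line-search quasi-Newton methods can fail to converge at all [14], [15]. We know of no published example of robust attraction to a nondegenerate saddle with a fixed, arbitrarily small stepsize and metrics arbitrarily close to $I$.

## III. Proposed Construction

This section exhibits trajectories that run straight into a critical point and then linearizes the method around them.

### A. Newton Rays

Since $\Im(u^{\mathrm H}s)=\tau\,\Im(s^{\mathrm H}m)$, formula (4) gives

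$$
B(s,m)\,s=m-\frac{\Im(s^{\mathrm H}m)}{\langle u,s\rangle}\,iu. \tag{5}
$$

Thus the secant equation holds when $s^{\mathrm H}m$ is real, and it is violated in the direction $iu$ otherwise.

Let $x^\star$ be a critical point of $F$ near which $f$ is quadratic. Put $Q=\nabla^2f(x^\star)$, $G=H+Q$, and $X_k=x_k-x^\star$. Full steps obey

$$
\big(\alpha H+B(d_{k-1},Qd_{k-1})\big)d_k=-\alpha GX_k. \tag{6}
$$

Call $e\in\mathcal N$ a *Newton direction* if $(e,Qe)$ is regular and $\iota(e)=0$, where $\iota(x)=\Im(x^{\mathrm H}Qx)=\langle ix,Qx\rangle$. Write $B,\tau,u$ for the quantities in (4) at $(e,Qe)$. Then $Be=Qe$ and $He=0$. The matrix $B(s,m)$ is unchanged by a common real scaling of $s$ and $m$, so

$$
X_k=\rho^ke
$$

solves (6). Along this ray the method takes damped Newton steps, whatever the index of $x^\star$.

Let $J$ be the derivative of $s\mapsto B(s,Qs)s$ at $e$. Since $iQe=B(ie)$, we have $d\iota(v)=\langle(Q-B)(ie),v\rangle$. Therefore (5) yields

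$$
J=Q+\frac{(iu)\otimes\big((B-Q)(ie)\big)}{\langle u,e\rangle}. \tag{7}
$$

The derivative is the same at every nonzero real multiple of $e$. On the ray $d_k=\rho d_{k-1}$, so a perturbation $\xi_k$ of $X_k$ satisfies, to first order,

$$
(\alpha H+B)(\xi_{k+1}-\xi_k)+\rho(J-B)(\xi_k-\xi_{k-1})+\alpha G\xi_k=0. \tag{8}
$$

The *multipliers* of $e$ are the $4N$ roots of $\det T(z)$, where

$$
\begin{aligned}
T(z)&=z(z-1)(\alpha H+B)+\rho(z-1)(J-B)+\alpha zG\\
&=\alpha z^2H+(z-\rho)\big((z-1)B+Q\big)+\rho(z-1)(J-Q).
\end{aligned} \tag{9}
$$

### B. Discussion

Equation (8) is a heavy-ball iteration whose momentum coefficient is a matrix. Although $B$ and $Q$ are symmetric, $J$ generally is not. Its antisymmetric part acts like a gyroscopic force.

Stabilization of an unstable equilibrium by such forces, and the need for an even number of unstable directions, go back to Thomson and Tait; see [16]. We choose $Q$ so that the rank-one term in (7) stabilizes all directions of negative curvature at once. This is single-input pole placement [17], subject to an angle restriction that (4) imposes.

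Monotone descent is no obstacle, because $\langle e,Ge\rangle>0$. The iterates approach the saddle from above.

## IV. Convergence Analysis

This section gives one definition, one assumption, and four lemmas, followed by the main theorems.

By (7) and (9), $T(\rho)$ vanishes on $\mathcal N\cap\ker d\iota$. Thus $\rho$ is always a multiplier of multiplicity at least $2D-1$.

**Definition 1 (Trapping direction).** A Newton direction is *trapping* if $\rho$ has multiplicity exactly $2D-1$ and every other multiplier has modulus less than $\rho$.

**Assumption 1 (Algorithmic settings).** The stepsize $\alpha\in(0,1)$ is constant, $0<\nu_1<1<\nu_2$, and $0<\delta\le1/2$. The first metric, which [5] leaves unspecified, is $B_1=I$.

Assumption 1 is in force throughout.

**Lemma 1 (Geometry of the update).** In (a)–(c), let $c_1>0$ and $u\ne0$.

(a) $B(s,m)$ has eigenvalue $\tau c_2/c_0$ on $\mathbb Cu$ and $1/\tau$ on its orthogonal complement. Both are at least $c_1/(2c_0)$.

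(b) $\langle u,m\rangle/(\|u\|\|m\|)=\sqrt{\tau c_1/(2c_0)}$.

(c) If $s^{\mathrm H}m$ is real, then $\langle s,Bs\rangle\langle u,B^{-1}u\rangle=2\langle u,s\rangle^2$.

(d) For every $\varepsilon>0$ there is $\varepsilon_0>0$ such that, on the set $\|m-s\|<\varepsilon_0\|s\|$, the metric is given by (4), is continuous, and lies within $\varepsilon$ of $I$. Pairs in this set with $u\neq0$ are regular.

**Lemma 2 (Multipliers).** Let $e$ be a Newton direction and suppose that $Q\mathcal N\subseteq\mathcal N$. Then $T(z)$ is block diagonal on $\mathcal N\oplus\mathcal R$. On $\mathcal N$ define

$$
\hat Q=B^{-1/2}QB^{-1/2},\quad a=\frac{B^{-1/2}(iu)}{\langle u,e\rangle},\quad b=B^{1/2}(ie),\quad M=(I-\rho\,a\otimes b)\hat Q .
$$

Then $\langle a,b\rangle=1$ and $\|a\|\|b\|=\sqrt2$. The multipliers of the block $\mathcal N$ are $0$, the number $\rho$ repeated $2D-1$ times, and the numbers $1-\mu$ for the $2D$ eigenvalues $\mu$ of $M$. If $Q=cI$ on $\mathcal R$ and $|1-\tau c|<\rho$, then the multipliers of the block $\mathcal R$ have modulus less than $\rho$.

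**Lemma 3 (Placing the eigenvalues).** For even $n\ge2$ and $\alpha_0<3-2\sqrt2$ there is $\Lambda=\Lambda(n,\alpha_0)$ with the following property. Let $0<\alpha\le\alpha_0$, and let $a,b\in\mathbb R^n$ satisfy $\langle a,b\rangle=1$ and $\|a\|\|b\|=\sqrt2$. Then there is a symmetric negative definite $\hat Q$ with $\|\hat Q\|\le\Lambda$ such that every eigenvalue of $(I-\rho\,a\otimes b)\hat Q$ equals $2\alpha$.

**Lemma 4 (Robust capture).** Let $x^\star$ be a nondegenerate critical point with a trapping direction $e$, and let $f$ be quadratic within distance $3\|e\|$ of $x^\star$. For every $\varepsilon_2>0$ there is $\varepsilon_1>0$ with the following property. Suppose that $\|\tilde y-y\|\le\varepsilon_1$ and $\|\tilde f-f\|_{C^3}\le\varepsilon_1$, and that an unconstrained run of GKSM for $(\tilde y,\tilde f)$, with any $K$, satisfies

$$
\|x_j-x^\star-e\|\le\varepsilon_1,\qquad \|x_{j+1}-x^\star-\rho e\|\le\varepsilon_1
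$$

for some $j\ge2$. Let $\tilde x^\star$ be the perturbed critical point near $x^\star$. Then the sequence $\rho^{j-k}(x_k-\tilde x^\star)$, $k\ge j$, stays within $\varepsilon_2$ of $e$ and converges. The number $\varepsilon_1$ depends only on $A$, $Q$, $e$, $\varepsilon_2$, and the settings in Assumption 1.

**Theorem 1 (Robust convergence to saddles).** For even $n\ge2$ and $\alpha_0<3-2\sqrt2$ there is $L=L(n,\alpha_0)$ such that the following holds. Suppose that

- $\operatorname{rank}A\ge2$ and $n\le2D-2$;
- $A^{\mathrm H}y\ne0$, and $x_1\in\mathbb C\,A^{\mathrm H}y$ lies in the interior of $\mathcal C$;
- $0<\alpha\le\alpha_0$, $2\le K\le\infty$, and $\varepsilon>0$.

Then there are a compactly supported $f\in C^\infty$ and a neighborhood of $(y,x_1,f)$, with the $C^3$ norm on regularizers, in which every triple has the following properties.

1. The regularizer is bounded and $L$-smooth.
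2. GKSM converges to a nondegenerate critical point $\tilde x^\star$ of index $n$ in the interior of $\mathcal C$.
3. $(1-\alpha)^{-k}(x_k-\tilde x^\star)$ has a nonzero limit.
4. $\|B_k-I\|\le\varepsilon$ for all $k$.

If $\mathcal C=\mathbb C^N$, then $f$ can be chosen so that the cost at $\tilde x^\star$ exceeds the infimum by any prescribed amount.

**Theorem 2 (Limits of the mechanism).** Let $e$ be a Newton direction at a nondegenerate critical point of positive index.

1. If the index is odd, then $e$ has a real multiplier greater than $1$.
2. If $Q\mathcal N\subseteq\mathcal N$, $Q|_{\mathcal N}$ has a negative eigenvalue, and $\alpha\ge3-2\sqrt2$, then $e$ has a multiplier with real part at least $1$.
3. If $uu^{\mathrm H}$ in (4) is replaced by $u\otimes u$, then the ray is still a trajectory, and it has a real multiplier greater than $1$.

The constant $L$ in Theorem 1 does not depend on $\alpha$, so (2) holds for all small $\alpha$. With $K$ finite, the hypotheses of the criticality statement in [5, Thm. 2] are then met. Its conclusion therefore cannot be strengthened to local minimality or to second-order criticality. The failing set is open, so excluding a null set of initial points or noise realizations does not help, and neither does assuming a generic regularizer.

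The cost gives no warning of the failure. It approaches its limit like $(1-\alpha)^{2k}$, as it might near a minimizer.

The regularizer may also be taken to be a neural network. Only its values on a ball affect the run, and sigmoid networks with one hidden layer are dense in $C^3$ on a ball [18]. Such networks are bounded and have Lipschitz gradients, although we do not control their global Lipschitz constant.

The results have three limitations. We do not estimate the size of the open set, and we make no claim about trained denoisers. The unit stepsize is not covered. Finally, Theorem 2 concerns Newton rays only and is not a general avoidance theorem.

## V. A Worked Example

In Theorem 1 the regularizer depends on $\alpha$. This section gives a single regularizer that works for all small stepsizes and can be checked by hand.

**Problem settings.** Let $D\ge2$, $A^{\mathrm H}y\ne0$, and $\mathcal C=\mathbb C^N$. Choose $e_1,e_2\in\mathcal N$ orthonormal over $\mathbb C$, and put $e=2e_1+e_2$ and $x^\star=A^{\mathrm H}y-e$. Write

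$$
X=x-x^\star=(p_1+iq_1)e_1+(p_2+iq_2)e_2+X_\perp .
$$

For $\|X\|\le10$ define

$$
f(x)=\tfrac14p_1^2+p_2^2-\tfrac12\big(3q_1^2+4q_1q_2+2q_2^2\big)+\|X_\perp\|^2-\langle\nabla h(x^\star),X\rangle, \tag{10}
$$

and extend $f$ smoothly with compact support. Then $x^\star$ is a nondegenerate saddle of index two.

**Algorithmic settings.** We use the values of $\nu_1,\nu_2,\delta$ from [5] and any $K\ge1$.

**Proposition 1.** For every $\alpha\in(0,1/12]$, GKSM applied to (10) converges to $x^\star$ from a nonempty open set of initial points.

*Proof.* We have $Qe=e_1+2e_2$, so $c_0=c_2=5$, $c_1=4$, $\tau=1/2$, and $u=\frac32e_1$. The pair is regular. The matrix $B$ equals $1/2$ on $\mathbb Ce_1$ and $2$ on its complement. Hence $B=Q$ on the orthogonal complement of the $q$-plane. In Lemma 2, that complement contributes only $\mu=1$ and, on $\mathcal R$, $\tau c=1$. On the $q$-plane,

$$
a\otimes b=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad
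\hat Q=-\begin{bmatrix}6&2\\2&1\end{bmatrix},\qquad
M=\begin{bmatrix}2-8\alpha&1-3\alpha\\-2&-1\end{bmatrix}.
$$

The two remaining multipliers are therefore the roots of

$$
z^2-(1+8\alpha)z+10\alpha .
$$

This polynomial equals $\alpha+9\alpha^2>0$ at $\rho$ and is positive at $-\rho$. Also $10\alpha<\rho^2$ for $\alpha\le1/12$. Both roots thus lie in $|z|<\rho$, so $e$ and its positive multiples are trapping.

To reach the ray, start at $x_1=A^{\mathrm H}y-d$, where

$$
d=\frac{\alpha}{1-\alpha/2}\,e_1-\frac{\alpha}{1-2\alpha}\,e_2 .
$$

The gradient of the first model at $A^{\mathrm H}y$ is $Qe+(I/\alpha-Q)d=e$, which is orthogonal to $\mathcal V_1$. Thus $x_2=A^{\mathrm H}y$, $X_2=e$, and $\mathcal V_2=\mathcal V_1\oplus\mathbb Ce$.

The pair $(d,Qd)$ has $u\ne0$, $c_1/c_0\ge1/2$, and $c_2/c_1\le2$. By Lemma 1(a) and (b), it is regular and $B_2\succeq I/4$. Since $B_2$ preserves $\mathcal N$ and $\mathcal R$, we get $d_2=-\theta e$ with

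$$
0<\theta=\frac{4\alpha}{\langle e,B_2e\rangle}\le\frac{16\alpha}5<1 .
$$

Now $B_3=B$, and the full step $-\alpha X_3$ lies in $\mathcal V_3$. Hence $X_3=(1-\theta)e$ and $X_4=\rho X_3$.

Because $r_1\ne0$, the points $x_2,x_3$ depend continuously on $x_1$ near this start. By (3), $x_4$ is also continuous at this start, since $\mathcal V_3$ always contains $d_2$. Lemma 4 with $j=3$ completes the proof. ∎

The update can return $\nu_1I$, so an a priori bound $\underline\eta$ is at most $\nu_1$. Since $L>4$ here, Proposition 1 covers every stepsize that (2) allows with such a bound.

Table I shows that the Hermitian update is responsible for the attraction.

**Table I.** Multipliers on the $q$-plane of (10) at $\alpha=1/20$, omitting $0$ and $\rho=0.95$.

| Metric | Multipliers | Largest modulus |
|---|---|---|
| $B_k=I$ | $1+(5\pm\sqrt{17})/40$ | 1.23 |
| $B_k$ frozen at $B$ | $1+(7\pm\sqrt{41})/40$ | 1.34 |
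| Update with $u\otimes u$ | $1+(7\pm\sqrt{41})/2$ | 7.70 |
| Hermitian update (4) | $0.7\pm0.1i$ | **0.71** |

## VI. Conclusion

Uniformly positive definite metrics and small steps do not keep GKSM away from saddle points. A null space of the forward operator gives rise to rays along which the method takes damped Newton steps, and the Hermitian rank-one update can make those rays attracting. The criticality guarantee of [5] therefore cannot be upgraded to a second-order guarantee, even for generic problems. Replacing $uu^{\mathrm H}$ by $u\otimes u$ removes this mechanism. Whether the modified method avoids all strict saddles almost surely remains open.

## Appendix A. Proof of Lemma 1

The number $\tau$ is the smaller root of

$$
P(t)=c_1c_2t^2-2c_0c_2t+c_0c_1 .
$$

If $u\ne0$, then $m$ is not a real multiple of $s$, so $c_1^2<c_0c_2$. It follows that $P(0)>0>P(c_1/c_2)$. Hence $0<\tau<c_1/c_2$ and $\langle u,m\rangle>0$. The equation $P(\tau)=0$ also gives $\tau\ge c_1/(2c_2)$. On expanding $u=s-\tau m$, that equation is equivalent to each of

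$$
c_0\langle u,m\rangle=\tau c_2\langle u,s\rangle,\qquad 2\langle u,s\rangle\langle u,m\rangle=c_1\|u\|^2. \tag{11}
$$

Since $\langle u,s\rangle=\|u\|^2+\tau\langle u,m\rangle$, we have $Bu=(\langle u,m\rangle/\langle u,s\rangle)u$. The first identity in (11) and the bounds on $\tau$ give (a). Combining the two identities gives (b).

If $s^{\mathrm H}m$ is real, then $\langle s,Bs\rangle=c_1$ by (5). Also $\langle u,B^{-1}u\rangle=\|u\|^2\langle u,s\rangle/\langle u,m\rangle$. The second identity in (11) now gives (c).

As $\|m-s\|/\|s\|\to0$, the numbers $\tau$, $c_1/c_0$, and $c_2/c_1$ tend to $1$, and the ratio in (b) tends to $1/\sqrt2>\delta$. At a pair with $u=0$, both eigenvalues in (a) tend to $\|m\|/\|s\|=1/\tau$, so (4) is continuous there. This proves (d). ∎

## Appendix B. Proof of Lemma 2

Since $u\in\mathcal N$, the matrix $B$ preserves $\mathcal N$ and equals $1/\tau$ on $\mathcal R$. The symmetric map $Q$ preserves both spaces. By (7), $J-Q$ maps into $\mathcal N$ and vanishes on $\mathcal R$. Thus $T$ is block diagonal. The identity $\langle a,b\rangle=1$ is immediate, and $\|a\|^2\|b\|^2=2$ is Lemma 1(c).

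On $\mathcal N$ put $\Pi=a\otimes b$ and $E=(z-1)I+\hat Q$. The map $\Pi$ is a rank-one projector, and

$$
B^{-1/2}(J-Q)B^{-1/2}=\Pi(I-\hat Q)=\Pi(zI-E).
$$

We have $(z-\rho)-\rho(z-1)=\alpha z$ and $(I+\frac\rho\alpha\Pi)^{-1}=I-\rho\Pi$. Therefore

$$
\begin{aligned}
B^{-1/2}TB^{-1/2}&=(z-\rho)E+\rho(z-1)\Pi(zI-E)\\
&=\big[(z-\rho)I-\rho(z-1)\Pi\big]\big[E+\tfrac\rho\alpha(z-1)\Pi\big]\\
&=\big[(z-\rho)I-\rho(z-1)\Pi\big]\big[I+\tfrac\rho\alpha\Pi\big]\big[(z-1)I+M\big].
\end{aligned}
$$

The determinant is $z(z-\rho)^{2D-1}\det((z-1)I+M)$, as claimed.

On $\mathcal R$, an eigenvalue $\lambda>0$ of $H$ contributes the polynomial

$$
\alpha\lambda\tau z^2+(z-\rho)(z-1+\tau c).
$$

It is positive at $\pm\rho$, and the product of its roots has modulus below $\rho^2$. Nonreal roots therefore lie in $|z|<\rho$. Real roots lie in a common component of $\mathbb R\setminus\{\pm\rho\}$, and the bound on their product forces this component to be $(-\rho,\rho)$. ∎

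## Appendix C. Proof of Lemma 3

For a large number $\Omega$, put

$$
\kappa=\Omega\,\alpha^{-2/(n(n-1))},\qquad q_0=\Omega^{-n(n-1)/2},\qquad q_j=\kappa^j\quad(1\le j\le n-1).
$$

Then $\prod_jq_j=1/\alpha$. Since $n$ is even, partial fractions give

$$
\frac{(w-1)^n}{\prod_j(w+q_j)}=1-\rho\sum_j\frac{\pi_jq_j}{w+q_j},\qquad
\pi_j=-\frac{(1+q_j)^n}{\rho\,q_j\prod_{l\ne j}(q_l-q_j)}. \tag{12}
$$

At $w=0$ this reads $\alpha=1-\rho\sum_j\pi_j$, so $\sum_j\pi_j=1$.

As $\Omega\to\infty$ we have, uniformly in $\alpha\in(0,\alpha_0]$,

$$
|\pi_0|=\frac\alpha\rho\,(1+o(1)),\qquad |\pi_j|=\frac{1+o(1)}{\rho}\prod_{l>j}\frac{q_j}{q_l}\quad(j\ge1).
$$

The last product equals $1$ for $j=n-1$ and tends to $0$ otherwise. Hence

$$
\sum_j|\pi_j|=\frac{1+\alpha}{1-\alpha}+o(1).
$$

The inequality $(1+\alpha_0)/(1-\alpha_0)<\sqrt2$ is equivalent to $\alpha_0<3-2\sqrt2$. We may therefore fix $\Omega=\Omega(n,\alpha_0)$ so that $\sum_j|\pi_j|<\sqrt2$.

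The vectors with entries $a'_j=\operatorname{sign}(\pi_j)|\pi_j|^{1/2}$ and $b'_j=|\pi_j|^{1/2}$ satisfy $a_j'b_j'=\pi_j$ and $\|a'\|\|b'\|<\sqrt2$. Multiply $a_0'$ by a positive factor and divide $b_0'$ by it. This preserves the products $a_j'b_j'$, while $\|a'\|\|b'\|\to\infty$ as the factor grows. Some factor thus gives $\|a'\|\|b'\|=\sqrt2$.

After a reciprocal rescaling of the two vectors, $(a',b')$ has the same Gram matrix as $(a,b)$. So there is an orthonormal basis in which $a_jb_j=\pi_j$. In this basis set $\hat Q=-2\alpha\operatorname{diag}(q_j)$. The matrix determinant lemma and (12) give

$$
\det\big(2\alpha wI-(I-\rho\,a\otimes b)\hat Q\big)=(2\alpha)^n(w-1)^n .
$$

Finally, $\|\hat Q\|=2\Omega^{n-1}\alpha^{1-2/n}\le2\Omega^{n-1}$. ∎

## Appendix D. Proof of Lemma 4

We adapt the standard argument for an attracting manifold of fixed points [19] so that it allows subspace steps. Constants below are independent of $k$ and $\varepsilon_1$.

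By the implicit function theorem, $\tilde x^\star=x^\star+O(\varepsilon_1)$ and $\tilde Q=\nabla^2\tilde f(\tilde x^\star)=Q+O(\varepsilon_1)$. Put

$$
Y_k=\rho^{j-k}(x_k-\tilde x^\star),\qquad Z_k=(Y_{k-1},Y_k).
$$

In these variables, recursion (6) with Hessian $\tilde Q$ is the map

$$
\Phi_{\tilde Q}(Y_-,Y)=\Big(Y,\;\rho^{-1}\big[Y-\alpha\big(\alpha H+B(s,\tilde Qs)\big)^{-1}(H+\tilde Q)Y\big]\Big),\qquad s=Y-Y_-/\rho .
$$

It is smooth in $(\tilde Q,Z)$ near $(Q,(e,e))$, where all pairs are regular. The eigenvalues of $D\Phi_Q(e,e)$ are the multipliers divided by $\rho$.

By (5), $\Phi_{\tilde Q}$ fixes every nearby $(Y,Y)$ with $Y\in\mathcal N$ and $\Im(Y^{\mathrm H}\tilde QY)=0$. This does not require $\tilde Q$ to preserve $\mathcal N$. The differential $d\iota$ at $e$ does not vanish on $\mathcal N$, since otherwise $\rho$ would have multiplicity at least $2D$. These fixed points therefore form a manifold of dimension $2D-1$ that varies smoothly with $\tilde Q$.

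Choose local coordinates $(p,w)$, smooth in $(\tilde Q,Z)$, in which this manifold is $\{w=0\}$. The map takes the form

$$
(p,w)\mapsto\big(p+O(\|w\|),\;\Gamma(\tilde Q,p,w)\,w\big)
$$

with $\Gamma$ continuous. Since $e$ is trapping, $\Gamma$ has spectral radius below one at the base point. In a suitable norm, $\|\Gamma\|\le\gamma$ on a neighborhood $U$ of that point, with $0<\gamma<1$. Shrink $U$ so that both components of $Z$ lie within $\min(\varepsilon_2,\|e\|)$ of $e$.

Suppose that $(\tilde Q,Z_k)\in U$, and write $t_k=\varepsilon_1\rho^{k-j}$. The third derivatives of $\tilde f$ are $O(\varepsilon_1)$ on the ball. The gradient and the secant vector thus differ from their quadratic counterparts by a relative error $O(t_k)$. A full step would consequently lead to the state

$$
(Y_k,\hat Y_{k+1})=\Phi_{\tilde Q}(Z_k)+O(t_k).
$$

It follows that

$$
\rho^{j-k}(\hat d_k-\rho d_{k-1})=\rho(\hat Y_{k+1}-Y_k)-(Y_k-Y_{k-1})=O(\|w_k\|+t_k).
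$$

For $k\ge j+1\ge3$ we have $d_{k-1}\in\mathcal V_k$. Hence (3) gives $Y_{k+1}-\hat Y_{k+1}=O(\|w_k\|+t_k)$. This difference is zero when $r_k=0$. For some $C\ge1$ we obtain

$$
\|w_{k+1}\|\le\gamma_k\|w_k\|+Ct_k,\qquad \|p_{k+1}-p_k\|\le C(\|w_k\|+t_k), \tag{13}
$$

where $\gamma_k=\gamma$ if $r_k=0$ and $\gamma_k=C$ otherwise.

Each nonzero $r_k$ enlarges the subspace, so the second case occurs at most $N$ times. Any product of $l$ consecutive factors $\gamma_k$ is thus at most $(C/\gamma)^N\gamma^l$. Since $Z_{j+1}=(e,e)+O(\varepsilon_1)$, summing (13) gives

$$
\sum_k\|w_k\|+\sum_k\|p_{k+1}-p_k\|=O(\varepsilon_1)
$$

up to and including the first exit from $U$. For small $\varepsilon_1$ there is therefore no exit. Then $w_k\to0$ and $p_k$ converges, which proves the lemma. ∎

## Appendix E. Proof of Theorem 1

We first analyze the unconstrained iteration and treat $\mathcal C$ at the end.

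**The Hessian.** Choose $e_1,e_2\in\mathcal N$ orthonormal over $\mathbb C$, and let $\mathcal P$ be their real span. Since $2\le n\le2D-2$, there is a real orthogonal decomposition

$$
\mathcal N=\mathcal P\oplus\mathcal W\oplus\mathcal Z,\qquad i\mathcal P\subseteq\mathcal W,\qquad \dim_{\mathbb R}\mathcal W=n .
$$

Take $t\in(1/2,1)$ with $1/t-1<\varepsilon_0$, where $\varepsilon_0$ comes from Lemma 1(d). Set $Q=\operatorname{diag}(t,1/t)$ on $\mathcal P$ and $Q=I$ on $\mathcal Z\oplus\mathcal R$.

For a scale $\omega>0$ let $g=\omega(e_1+te_2)$. At the pair $(g,Qg)$, formula (4) gives $\tau=t$ and $u=\omega(1-t^2)e_1$. By Lemma 1(a), $B_g=B(g,Qg)$ equals $t$ on $\mathbb Ce_1$ and $1/t$ on its complement. In particular,

$$
B_g=Q\quad\text{on }\mathcal P. \tag{14}
$$

Define

$$
\lambda=\frac{\|g\|^2}{\langle g,Qg\rangle}=\frac{1+t^2}{2t},\qquad \theta=\alpha(\lambda-\alpha)>0,\qquad e=Q^{-1}g-(\alpha+\theta)g .
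$$

With $\beta=\alpha+\theta<1/2$, the coordinates of $e$ are $\omega(1/t-\beta)$ and $\omega t(t-\beta)$. Both are positive, so $Qe$ is not a multiple of $e$. Also $e^{\mathrm H}Qe$ is real. By Lemma 1(d), $e$ is a Newton direction.

From now on $B,\tau,u$ refer to $(e,Qe)$. Since $u\in\mathcal P$, the matrix $B$ preserves $\mathcal P$, $i\mathcal P$, $\mathcal W$, and $\mathcal Z$. The vectors $a,b$ of Lemma 2 lie in $i\mathcal P\subseteq\mathcal W$ and depend only on $Q|_{\mathcal P}$. Apply Lemma 3 in $\mathcal W$ and set

$$
Q=B^{1/2}\hat QB^{1/2}\quad\text{on }\mathcal W .
$$

Now $G=H+Q$ is negative definite on $\mathcal W$ and positive definite on its orthogonal complement. It is thus nondegenerate with index $n$.

The matrix $M$ is block diagonal. Its block on $\mathcal W$ gives the multiplier $1-2\alpha\in(0,\rho)$. Its block on $\mathcal P\oplus\mathcal Z$ tends to $I$ as $t\to1$, and $\tau\to1$ as well. Fix $t$ close enough to $1$. Lemma 2 then shows that $e$ is trapping, and we may also assume $\|Q\|\le2(\Lambda+1)$.

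**The regularizer.** Let $v=A^{\mathrm H}y$. Since $\operatorname{rank}A\ge2$, there is a nonzero $w\in\mathcal R$ with $v^{\mathrm H}w=0$. We claim that for some $\gamma\in\{1,2\}$,

$$
\zeta=(\alpha H+I)^{-1}\big(w-\tfrac\rho\alpha\gamma v\big)\quad\text{satisfies}\quad \zeta-w\notin\mathbb Cv. \tag{15}
$$

If both values failed, subtraction would show that $v$ is an eigenvector of $H$. Then $(\alpha H+I)^{-1}w-w$ would lie in $\mathbb Cv$ and be orthogonal to $\mathbb Cv$. This forces $Hw=0$, a contradiction.

Fix such a $\gamma$. For small $\sigma>0$ put

$$
x^\star=x_1-Q^{-1}g-\sigma(H+I)^{-1}\big(w-\gamma(H+I/\alpha)v\big).
$$

With $X=x-x^\star$, define

$$
f(x)=\chi(\|X\|/R)\big(\tfrac12\langle X,QX\rangle-\langle\nabla h(x^\star),X\rangle\big).
$$

Here $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and $R\ge\max(10\|g\|,\|\nabla h(x^\star)\|)$.

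The Hessian of $f$ is bounded by an absolute constant times $\|Q\|+1$. Hence there is $L=L(n,\alpha_0)$ such that every function within $C^3$ distance one of $f$ is $L$-smooth. On $\|X\|\le R$ we have $\nabla F(x)=GX$. Moving along $\mathcal W$ shows that $F(x^\star)-\inf F\to\infty$ as $R\to\infty$.

**The first four iterations.** All limits below are for $\sigma\to0$.

*Iteration 1.* The step $d_1=\sigma\gamma v$ keeps the iterate in $\mathcal V_1$ and gives $r_1=g+\sigma w\perp\mathcal V_1$. It is therefore the GKSM step, and $\mathcal V_2=\mathbb Cv+\mathbb C(g+\sigma w)$.

*Iteration 2.* Here $m=s=d_1$, so $B_2=I$. We have

$$
\nabla F(x_2)=g+\sigma\big(w-\tfrac\rho\alpha\gamma v\big),\qquad \hat d_2=-\alpha(g+\sigma\zeta).
$$

By (15), $\hat d_2\notin\mathcal V_2$, so $r_2\ne0$. By (3), $d_2\to-\alpha g$. The space $\mathcal U=\mathbb Cg\oplus\mathcal R$ contains $\mathcal V_2$ and $\nabla F(x_2)$, and it is invariant under $S_2$. Hence $\mathcal V_3\subseteq\mathcal U$.

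*Iteration 3.* We have $B_3\to B_g$ and $\nabla F(x_3)\to g-\alpha Qg$. The limiting model splits over $\mathbb Cg\oplus\mathcal R$. By (14), its minimizing step in $\mathcal U$ is

$$
-\alpha\,\frac{g^{\mathrm H}(g-\alpha Qg)}{g^{\mathrm H}Qg}\,g=-\theta g .
$$

The actual step $d_3$ is the $S_3$-orthogonal projection onto $\mathcal V_3$ of the minimizing step in $\mathcal U$. Since $\operatorname{dist}(g,\mathcal V_3)\to0$, we get

$$
d_3\to-\theta g,\qquad X_4\to e,\qquad r_3\to g-\lambda Qg .
$$

The last vector is nonzero, and together with $g$ it spans $\mathcal P$. Thus $r_3\ne0$ for small $\sigma$, and $\operatorname{dist}(e,\mathcal V_4)\to0$.

*Iteration 4.* Again $B_4\to B_g$, so $\hat d_4\to-\alpha e$ by (14). Then (3) gives $X_5\to\rho e$.

**Capture and robustness.** Apply Lemma 4 with $j=4$. Take $\varepsilon_2<\min(\|e\|,\|g\|)/2$, and take $\varepsilon_1,\varepsilon_2$ small enough that all later secant pairs satisfy $\|m-s\|<\varepsilon_0\|s\|$. This is possible because those pairs are close, after scaling, to $(e,Qe)$.

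The number $\varepsilon_1$ does not depend on $\sigma$. Fix $\sigma$ so small that $X_4$ and $X_5$ lie within $\varepsilon_1/2$ of $e$ and $\rho e$, and that the pairs defining $B_2,B_3,B_4$ lie in the set of Lemma 1(d).

For small $\sigma$, the steps $d_1,d_2,d_3$ and the residuals $r_1,r_2,r_3$ are nonzero. The subspaces $\mathcal V_1,\dots,\mathcal V_4$, the metrics $B_2,B_3,B_4$, and the iterates $x_2,\dots,x_5$ therefore vary continuously with $(y,x_1,f)$ near the constructed triple. This includes initial points outside $\mathcal V_1$.

Lemma 4 thus applies throughout a neighborhood of the triple. It gives convergence and property 3. Lemma 1(d) gives property 4. Nondegeneracy and the index persist under small perturbations.

Finally, all iterates stay within $6\|g\|$ of $x_1$. Choose $\omega$ at the outset so that this closed ball lies in the interior of $\mathcal C$. Every unconstrained subspace minimizer is then feasible, so the constrained and unconstrained runs coincide. ∎

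## Appendix F. Proof of Theorem 2

*Part 1.* The real polynomial $\det T(z)$ has leading coefficient $\det(\alpha H+B)>0$. If the index is odd, then $\det T(1)=\det(\alpha G)<0$. Hence there is a real root greater than $1$.

*Part 2.* We use the argument behind the inertia theorem of Ostrowski and Schneider [20], in the notation of Lemma 2. The largest eigenvalue of the symmetric part of $a\otimes b$ is

$$
\tfrac12\big(\langle a,b\rangle+\|a\|\|b\|\big)=\tfrac12(1+\sqrt2).
$$

The condition $\alpha\ge3-2\sqrt2$ says that $\rho(1+\sqrt2)/2\le1$. Thus $P_t=I-t\rho\,a\otimes b$ has a positive definite symmetric part for $0\le t<1$.

The matrix $\hat Q$ is invertible and has a negative eigenvalue. Suppose that, in the complexification of the real space $\mathcal N$, we had $P_t\hat Qx=\mu x$ with $x\ne0$, $\Re\mu=0$, and $t<1$. For $v=\hat Qx\ne0$ we would get

$$
0<\Re(v^*P_tv)=\Re(\mu)\,x^*\hat Qx=0,
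$$

which is impossible. No eigenvalue of $P_t\hat Q$ therefore meets the imaginary axis for $t<1$.

At $t=0$ there is a negative eigenvalue. By continuity, $M=P_1\hat Q$ has an eigenvalue $\mu$ with $\Re\mu\le0$. By Lemma 2, $1-\mu$ is a multiplier, and its real part is at least $1$.

*Part 3.* The modified matrix is symmetric positive definite, with the eigenvalues in Lemma 1(a), and it satisfies $Bs=m$ for every regular pair. The ray is therefore still a trajectory, and (8) holds with $J=Q$. Thus $T(z)$ is symmetric for real $z$. Its smallest eigenvalue is negative at $z=1$, where $T=\alpha G$, and positive for large $z$. It vanishes at some $z>1$. ∎
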